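\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\EFX}{\mathsf{EFX}}
\newcommand{\WEF}{\mathsf{WEF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Best of Both Worlds: A Square-Root Barrier for Non-Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For additive goods or chores and equal entitlements, there is always a lottery that is envy-free in expectation (ex-ante $\EF$) and envy-free up to one item in every outcome (ex-post $\EF1$). Each property on its own can be achieved for all monotone valuations or costs. How far their combination, known as \emph{Best of Both Worlds}, extends beyond additivity is a basic open question.

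We show that for chores the combination fails by a polynomial margin. For every sufficiently large number $n$ of equally entitled agents, there are supermodular costs under which every ex-ante $\EF$ lottery over complete allocations has an outcome where some agent stays envious after dropping any $\Omega(\sqrt{n/\log n})$ of her chores. The same holds for XOS costs. It also holds for submodular goods when envy is measured by the number of goods that must be \emph{added} to the envious agent's bundle. Ex-post $\EF1$ is out of reach already for three agents and four chores with submodular costs.

The exponent $1/2$ is optimal: if $n$ is a prime power, or there are at most $n^2$ items, then $O(\sqrt{n\log n})$ items suffice for all monotone valuations or costs. The case of $\EF1$ for monotone goods remains open.
\end{abstract}

\section{Introduction}

Suppose a set $\items$ of $m$ indivisible items must be divided among a set $\agents$ of $n$ agents. The items are either \emph{goods}, which the agents want, or \emph{chores}, which they want to avoid. An allocation is \emph{envy-free} ($\EF$) if nobody prefers the bundle of another agent to her own. A single item already makes this impossible.

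There are two standard ways around the obstacle, and neither needs more than monotone preferences. First, we can fix any partition and hand out its bundles in uniformly random order. This lottery is envy-free in expectation, or \emph{ex-ante}. Second, we can settle for \emph{envy-freeness up to one item} ($\EF1$). Here an envious agent may disregard one good of the envied bundle, or one chore of her own. $\EF1$ allocations exist for all monotone goods~\cite{LMMS} and all monotone chores~\cite{BSV}.

A \emph{Best of Both Worlds} (BoBW) lottery does both at once. It is ex-ante $\EF$, and it is \emph{ex-post} $\EF1$, meaning that every allocation in its support is $\EF1$. Aziz et al.~\cite{AFSV} constructed such lotteries for additive goods and additive chores. Hoefer, Schmalhofer and Varricchio~\cite{HSV} examined how far this idea reaches. With unequal entitlements, their guarantees for additive valuations break down as soon as one agent is unit-demand. Their counterexample depends on the entitlements being different. With equal entitlements they obtained a BoBW lottery for multi-demand valuations, and they asked which classes of valuations always admit one.

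To the best of our knowledge, no monotone instance with equal entitlements and without a BoBW lottery has been found, for goods or for chores. It was therefore conceivable that the two guarantees are always compatible, or at least that they become compatible when one item is replaced by a constant number of items.

\subsection{Our Contribution}

We refute both possibilities for chores, and we quantify the conflict. Throughout, entitlements are equal and all items must be allocated.

We begin with small instances (Theorem~\ref{thm:small}). For every $n\ge 3$, there are $n+1$ chores with submodular costs for which ex-ante $\EF$ and ex-post $\EF1$ are incompatible. With supermodular costs, ex-post $\EF1$ can even exclude every multiplicative approximation of ex-ante $\EF$ by a factor below $n-1$.

These examples disappear if two chores may be dropped. Our main result shows that in general no such repair is possible (Theorem~\ref{thm:main}). For all large $n$, ex-ante $\EF$ is incompatible with ex-post envy-freeness up to $k$ chores for some
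\[
k=\Omega\bigl(\sqrt{n/\log n}\bigr).
\]
The costs can be chosen supermodular, or alternatively XOS and hence subadditive.

The same construction applies to goods. In the family of relaxations $\WEF(x,y)$ studied in~\cite{CSS,HSV}, the notion $\WEF(0,1)$ removes envy by adding a good to the bundle of the envious agent. For submodular valuations and equal entitlements, we show that ex-ante $\EF$ is incompatible with this notion. It stays incompatible if $\Omega(\sqrt{n/\log n})$ arbitrary goods may be added.

A square root is familiar from consensus division, where \emph{all} agents must agree on the value of a bundle. Envy-freeness asks for no such agreement, and our instances admit $\EF1$ allocations by round robin. The main idea is that ex-ante envy-freeness can enforce agreement indirectly. In our chores instances some bundle must be overloaded, and every overloaded bundle of relevant size has an unusually bad composition for a constant fraction of the agents. We design the costs so that an ex-ante $\EF$ lottery has to give overloaded bundles to these agents with constant frequency. We then prove that ex-post fairness allows this only for a smaller fraction of the overloaded bundles, however many of them an allocation creates.

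Finally, we show that the exponent $1/2$ cannot be improved (Theorem~\ref{thm:upper}). If $n$ is a prime power or $m\le n^2$, then every monotone instance has an ex-ante $\EF$ lottery that is ex-post envy-free up to $O(\sqrt{n\log n})$ items. This bound adapts known techniques from non-additive discrepancy. The lottery permutes the bundles of a single partition. So for these $n$ and $m$, the simplest ex-ante fair lotteries are worst-case optimal for chores up to logarithmic factors in $n$, as long as the number of items may be as large as in our construction.

Our lower bounds concern relaxations that modify the bundle of the \emph{envious} agent. For chores this is the standard notion. For goods, standard $\EF1$ modifies the \emph{envied} bundle, and we do not settle that case of the question in~\cite{HSV}.

\subsection{Related Work}

For additive preferences, BoBW lotteries are known for goods and for chores~\cite{AFSV}, and for mixtures of both~\cite{ABL}. Versions with entitlements were obtained in~\cite{HSV,AGM}. Beyond additivity, exact ex-ante $\EF$ has been combined with ex-post fairness for matroid rank valuations~\cite{BEF}, multi-demand valuations~\cite{HSV}, and binary cancelable costs~\cite{LWZ}.

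For larger classes of goods, approximate guarantees have been studied. Feldman et al.~\cite{FMNP} achieve ex-ante $\frac12$-$\EF$ with ex-post $\EF1$ and $\frac12$-$\EFX$ for subadditive valuations. Here $\EFX$ is the stronger notion of envy-freeness up to \emph{any} good. Kavitha et al.~\cite{KPVVY} achieve ex-ante $\frac12$-$\EF$ with ex-post $\EFX$ for monotone valuations, leaving some goods unallocated. Both papers also prove impossibility results, which concern $\EFX$ and its approximations.

The work closest to ours is by Panchapakesan and Vaish~\cite{PV}. They use linear programming duality to derive BoBW lotteries from allocations that can be made envy-free with subsidies. They also give three agents and four submodular goods for which no $\EF1$ allocation has this property. Their instance still admits a BoBW lottery. Our Lemma~\ref{lem:gap} is the easy direction of the same duality, with uniform multipliers.

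Discrepancy theory was applied to group fairness and consensus division by Manurangsi and Suksompong~\cite{MS}. Hollender et al.~\cite{HMMS} and Dupr\'e la Tour and Fujii~\cite{DF} extended it to non-additive functions, the latter for any prime-power number of parts. Section~\ref{sec:upper} follows their approach of a topological splitting theorem and randomized rounding. We also use the standard device of adding a function of the bundle size to obtain sub- or supermodularity, see, e.g.,~\cite{CRDS}.

\section{Preliminaries}

In an instance with chores, agent $i\in\agents$ has a cost function $c_i:2^{\items}\to\RR_{\ge0}$. In an instance with goods, she has a valuation $v_i:2^{\items}\to\RR_{\ge 0}$. These functions are non-decreasing with respect to inclusion (\emph{monotone}) and vanish on $\emptyset$. We assume $n\ge2$.

\paragraph{Classes of Functions.}
The \emph{second differences} of a set function $f$ are the numbers
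\[
f(S\cup\{g,h\})-f(S\cup\{g\})-f(S\cup\{h\})+f(S)
\]
for distinct $g,h\notin S$. The function is \emph{submodular} if all of them are non-positive, and \emph{supermodular} if all are non-negative. Supermodular costs describe agents for whom a further chore hurts more when they are already busy. A function is \emph{XOS} if it is a maximum of non-negative additive functions. XOS functions are subadditive.

\subsection{Fairness Notions}

An \emph{allocation} $\alloc=(A_1,\dots,A_n)$ is a partition of $\items$ into possibly empty bundles.

\begin{definition}[$\EF k$]
An allocation of chores is $\EF k$ if for all $i,j\in\agents$ there is $T\subseteq A_i$ with $|T|\le k$ and $c_i(A_i\setminus T)\le c_i(A_j)$. An allocation of goods is $\EF k$ if for all $i,j\in\agents$ there is $T\subseteq A_j$ with $|T|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus T)$.
\end{definition}

\begin{definition}[$\EF^{+k}$]
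An allocation of goods is \emph{envy-free up to $k$ added goods} ($\EF^{+k}$) if for all $i,j\in\agents$ there is $T\subseteq\items$ with $|T|\le k$ and $v_i(A_i\cup T)\ge v_i(A_j)$.
\end{definition}

For equal entitlements, $\WEF(0,1)$ from~\cite{HSV} is $\EF^{+1}$ with the extra requirement $T\subseteq A_j$. Hence our impossibility result for $\EF^{+k}$ covers it.

\subsection{Random Allocations}

A \emph{lottery} is a probability distribution over allocations. It has a property \emph{ex-post} if every allocation in its support has it. For chores and $\alpha\ge1$, a lottery is \emph{ex-ante $\alpha$-$\EF$} if $\E[c_i(A_i)]\le\alpha\cdot\E[c_i(A_j)]$ for all $i,j$. It is \emph{ex-ante $\EF$} if this holds with $\alpha=1$. For goods, ex-ante $\EF$ means $\E[v_i(A_i)]\ge\E[v_i(A_j)]$ for all $i,j$.

To treat both kinds of items together, we use the \emph{burden} $b_i$ of agent $i$. For chores, $b_i=c_i$. For goods, $b_i$ is a constant minus $v_i$. The \emph{gap} of an allocation compares the burden of each bundle for its owner with its average burden over all agents:
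\[
\gap(\alloc)=\sum_{j\in\agents}\Bigl(b_j(A_j)-\frac1n\sum_{i\in\agents}b_i(A_j)\Bigr).
\]

\begin{lemma}\label{lem:gap}
The support of every ex-ante $\EF$ lottery contains an allocation $\alloc$ with $\gap(\alloc)\le0$.
\end{lemma}
\begin{proof}
Sum the inequalities $\E[b_i(A_i)]\le\E[b_i(A_j)]$ over all pairs $i,j$ and divide by $n$. This gives $\E[\gap(\alloc)]\le0$.
\end{proof}

\section{Ex-ante $\EF$ and Ex-post $\EF1$ for Chores}\label{sec:small}

We start with small instances that show the source of the conflict.

\begin{theorem}\label{thm:small}
Let $n\ge3$ and $m=n+1$.
\begin{enumerate}
\item There are submodular costs for which no lottery is ex-ante $\EF$ and ex-post $\EF1$.
\item For every $1\le\alpha<n-1$, there are supermodular costs for which no lottery is ex-ante $\alpha$-$\EF$ and ex-post $\EF1$.
\end{enumerate}
\end{theorem}

Let $\items=\{g_0,g_1,\dots,g_n\}$. We call $g_i$ the \emph{specialty} of agent $i$.

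\begin{lemma}\label{lem:pair}
Suppose every single chore has positive cost for every agent, and $g_i$ is the unique cheapest chore of agent $i$. Then in every $\EF1$ allocation one agent holds two chores, including her specialty, and all other agents hold one chore.
\end{lemma}
\begin{proof}
Some agent $i$ holds at least two chores, so her cost is positive after any removal. Thus no bundle is empty, and the bundle sizes are $2,1,\dots,1$. If $g_i\notin A_i$, then another agent holds $\{g_i\}$. Agent $i$ envies this bundle whichever of her two chores she drops.
\end{proof}

\begin{example}[Three agents and four chores]\label{ex:three}
Agent $i$ pays $3$ if she performs her specialty. She pays a setup cost of $4$ if she performs at least one other chore. Table~\ref{tab:three} lists the relevant bundles.

\begin{table}[h]
\centering
\caption{Costs in Example~\ref{ex:three}}\label{tab:three}
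\smallskip
\begin{tabular}{cccccc}
\toprule
$S$ & $\{g_0\}$ & $\{g_2\}$ & $\{g_3\}$ & $\{g_0,g_1\}$ & $\{g_1,g_2\}$\\
\midrule
$c_1(S)$ & 4 & 4 & 4 & 7 & 7\\
$c_2(S)$ & 4 & 3 & 4 & 4 & 7\\
$c_3(S)$ & 4 & 4 & 3 & 4 & 4\\
average & 4 & $11/3$ & $11/3$ & 5 & 6\\
\bottomrule
\end{tabular}
\end{table}

Consider an $\EF1$ allocation. By Lemma~\ref{lem:pair} and symmetry, we may assume that agent $1$ holds $\{g_0,g_1\}$ or $\{g_1,g_2\}$. The gap is at least $2-\frac23-\frac23>0$ in the first case, and at least $1-\frac23>0$ in the second. By Lemma~\ref{lem:gap}, no lottery over $\EF1$ allocations is ex-ante $\EF$.\hfill$\blacksquare$
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For the first part, let $a=3n$ and
\[
c_i(S)=a\cdot\mathbf{1}[g_i\in S]+(a+1)\cdot\mathbf{1}[S\setminus\{g_i\}\ne\emptyset].
\]
This is a coverage function and hence submodular. Lemma~\ref{lem:pair} applies. In an $\EF1$ allocation, each of the $n-1$ singletons contributes at least $-1$ to the gap. The pair costs $2a+1$ for its owner and for at most one other agent, and $a+1$ for all others. It contributes at least $a(n-2)/n\ge n$. The gap is therefore positive, and Lemma~\ref{lem:gap} gives the claim.

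For the second part, let $H>0$ and
\[
c_i(S)=2|S|-\mathbf{1}[g_i\in S]+H\cdot\mathbf{1}[g_i\in S]\cdot|S\setminus\{g_i\}|.
\]
This function is monotone, and its second differences are $0$ or $H$. By Lemma~\ref{lem:pair}, every $\EF1$ allocation satisfies $\sum_i c_i(A_i)\ge H$. Moreover, $\sum_{i}\sum_{j\ne i}c_i(A_j)\le H+4n^2$, since the pair contains the specialty of at most one agent besides its owner. Summing the ex-ante $\alpha$-$\EF$ conditions over all $i\neq j$ yields $(n-1)H\le\alpha(H+4n^2)$. This fails for large $H$.
\end{proof}

\section{A Polynomial Lower Bound}\label{sec:lower}

In Section~\ref{sec:small}, the ex-ante condition depends on the cost of an agent's whole bundle, while the ex-post condition depends on its cost after a removal. Without additivity, these two costs can rank bundles in opposite ways. We now amplify this effect and prove our main result.

\begin{theorem}\label{thm:main}
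Let $n$ and $s$ be integers with $256\le s\le n/(2^{19}\ln n)$, and let $k=\lfloor\sqrt s/8\rfloor$.
\begin{enumerate}
\item There is an instance with $n$ agents, $ns+1$ chores and supermodular costs in which no lottery is ex-ante $\EF$ and ex-post $\EF k$.
\item The same holds with XOS costs in place of supermodular costs.
\item There is an instance with $n$ agents, $ns-1$ goods and submodular valuations in which no lottery is ex-ante $\EF$ and ex-post $\EF^{+k}$.
\end{enumerate}
In particular, for all sufficiently large $n$, these statements hold with $k=\Omega(\sqrt{n/\log n})$.
\end{theorem}

We do not optimize the constants. Set $\sigma=1$ for chores and $\sigma=-1$ for goods, so that $m=ns+\sigma$. Since $m\le n^2$, we have
\begin{equation}\label{eq:param}
s\ln m\le n/2^{18}.
\end{equation}

\subsection{The Instance}

We choose a sign $y_{ig}\in\{-1,1\}$ for every agent $i$ and item $g$. The sign $+1$ will mean that $g$ is a costly chore, or a worthless good, for $i$. Write $y_i(S)=\sum_{g\in S}y_{ig}$.

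\begin{lemma}\label{lem:signs}
The signs can be chosen such that the following hold.
\begin{enumerate}
\item[(a)] If $s/2\le|S|\le2s$, then $y_i(S)\ge\sqrt s/2$ for at least $n/32$ agents $i$.
\item[(b)] $\sum_{i\in\agents}y_i(S)^2\le4|S|\,(n+|S|\ln m)$ for every $S\subseteq\items$.
\item[(c)] $y_i(\items)\le n$ for every $i\in\agents$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the signs independently and uniformly. For a fixed set $S$ of size $a\ge1$, the variables $y_i(S)$ are independent copies of a sum $Z$ of $a$ random signs.

(a) We have $\E[Z^2]=a$ and $\E[Z^4]\le3a^2$. The Paley--Zygmund inequality gives $\Pr[Z^2\ge a/2]\ge1/12$. By symmetry, $\Pr[Z\ge\sqrt s/2]\ge1/24$ whenever $a\ge s/2$. By Hoeffding's inequality, (a) fails for $S$ with probability at most $e^{-2n/96^2}=e^{-n/4608}$. By~\eqref{eq:param}, there are at most $m^{2s}\le e^{n/2^{17}}$ sets to consider.

(b) Let $\gamma$ be an independent standard Gaussian. Using $\E[e^{tZ}]\le e^{at^2/2}$, we get
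\[
\E\bigl[e^{Z^2/(4a)}\bigr]=\E\bigl[e^{\gamma Z/\sqrt{2a}}\bigr]\le\E\bigl[e^{\gamma^2/4}\bigr]=\sqrt2 .
\]
By Markov's inequality, (b) fails for $S$ with probability at most $(\sqrt2/e)^n m^{-a}$. Since $\sum_a\binom ma m^{-a}\le e$, the total failure probability is at most $e(\sqrt2/e)^n$.

(c) By Hoeffding's inequality, $m\le 2ns$ and~\eqref{eq:param}, the failure probability is at most $ne^{-n^2/(2m)}\le ne^{-n/(4s)}\le n\cdot m^{-2^{16}}$.

As $n\ge2^{26}$, each of the three properties fails with probability less than $1/3$.
\end{proof}

Fix such signs. The \emph{excess} of a set $S$ is
\[
e(S)=\max\{0,\ \sigma(|S|-s)\}.
\]
We call $S$ \emph{critical} if $e(S)>0$. So a critical bundle has more than $s$ chores, or fewer than $s$ goods. We call $S$ \emph{awkward} for agent $i$ if it is critical and $y_i(S)\ge\sqrt s/2$. Let $\delta_i(S)=1$ in this case, and $\delta_i(S)=0$ otherwise. With $H=128m$, define
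\begin{equation}\label{eq:burden}
\ell_i(S)=\frac{\sigma|S|+y_i(S)}2,\qquad
p_i(S)=2e(S)^2-\delta_i(S),\qquad
b_i(S)=\ell_i(S)+H\cdot p_i(S).
\end{equation}
For chores we set $c_i=b_i$. For goods we set $v_i=2Hs^2-b_i$.

The part $\ell_i$ is additive, and every item contributes $0$ or $\sigma$ to it. The \emph{penalty} $p_i$ is zero on non-critical sets and at least $1$ on critical ones. An awkward bundle has a high additive burden but a discounted penalty. The additive part will govern the ex-post condition, and the discount will govern the ex-ante condition.

\begin{lemma}\label{lem:class}
The costs $c_i$ are monotone and supermodular. The valuations $v_i$ are monotone and submodular. Both vanish on $\emptyset$.
\end{lemma}
\begin{proof}
Consider two sets that differ in one item. Either both are non-critical and have penalty zero, or their excesses differ by one. In the latter case, the set with larger excess has a penalty that is larger by at least $2-1$. Hence $p_i$, like $\ell_i$, is non-decreasing for $\sigma=1$ and non-increasing for $\sigma=-1$. This proves monotonicity.

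Now consider the four sets in a second difference. If none is critical, the second difference of $p_i$ is zero. Otherwise, that of $2e(\cdot)^2$ is $2$ or $4$, and that of $-\delta_i$ is at least $-2$. Thus $p_i$ and $b_i$ are supermodular.

Finally, $\delta_i(\emptyset)=0$. So $b_i(\emptyset)=0$ for chores and $b_i(\emptyset)=2Hs^2$ for goods.
\end{proof}

\subsection{Few Agents Can Hold an Awkward Bundle}

In this subsection, fix an allocation $\alloc$ that is $\EF k$ (for chores) or $\EF^{+k}$ (for goods). Let $R$ be the set of agents with a critical bundle, and let $r=|R|$ and $q=n-r$. The choice of $m$ implies
\begin{equation}\label{eq:total}
\sum_{j\in\agents}\sigma(|A_j|-s)=1 .
\end{equation}
Consequently $r\ge1$ and $q\ge1$. For $j\notin R$, let $d_j=-\sigma(|A_j|-s)\ge0$.

\begin{lemma}\label{lem:compare}
For all $i\in R$ and $j\notin R$, we have $e(A_i)\le k$ and $y_i(A_j)\ge y_i(A_i)-2k+d_j$.
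\end{lemma}
\begin{proof}
By assumption, there is a set $S$ that differs from $A_i$ in at most $k$ items and satisfies $b_i(S)\le b_i(A_j)=\ell_i(A_j)\le m$. Critical sets have burden at least $H-m>m$. Hence $S$ is not critical, which gives $e(A_i)\le k$. Moreover,
\[
\ell_i(A_i)-k\le\ell_i(S)=b_i(S)\le\ell_i(A_j).
\]
By~\eqref{eq:burden}, this means $y_i(A_j)\ge y_i(A_i)-2k+\sigma(|A_i|-|A_j|)$. The last term equals $e(A_i)+d_j$.
\end{proof}

So an agent can hold a bundle that is awkward for her only if \emph{every} non-critical bundle is almost as bad for her in its composition. For $r=1$ this contradicts Lemma~\ref{lem:signs}(c). In general, however, the allocation can create further critical bundles and use them to absorb the items that this agent likes. The next lemma shows that this works only for few agents at a time.

\begin{lemma}\label{lem:few}
At most $r/64$ agents hold a bundle that is awkward for them.
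\end{lemma}
\begin{proof}
Let $W\subseteq R$ be the set of these agents. Let $U=\bigcup_{j\notin R}A_j$ and $d=\frac1q\sum_{j\notin R}d_j$. We sum the inequality of Lemma~\ref{lem:compare} over $j\notin R$ and use $2k\le\sqrt s/4$. This gives
\begin{equation}\label{eq:U}
y_i(U)\ge q\Bigl(\frac{\sqrt s}4+d\Bigr)\qquad\text{for all } i\in W.
\end{equation}
We apply Lemma~\ref{lem:signs}(b) to either $U$ or its complement.

\smallskip
\noindent\textit{Case $r\le n/2$.} Let $V=\items\setminus U$. By Lemma~\ref{lem:compare}, $|V|\le r(s+k)\le2rs\le ns$. For $i\in W$, we combine~\eqref{eq:U}, Lemma~\ref{lem:signs}(c), $q\ge n/2$ and $s\ge256$ to get
\[
y_i(V)=y_i(\items)-y_i(U)\le n-\frac{n\sqrt s}8\le-\frac{n\sqrt s}{16}.
\]
Therefore
\[
|W|\cdot\frac{n^2s}{256}\le\sum_{i\in\agents}y_i(V)^2\le8rs\,(n+ns\ln m)\le16\,rns^2\ln m .
\]
By~\eqref{eq:param}, $|W|\le2^{12}\,r\,(s\ln m)/n\le r/64$.

\smallskip
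\noindent\textit{Case $r>n/2$.} Let $u=q(s+d)$, so that $|U|\le u$. By~\eqref{eq:total}, $qd=\sum_{i\in R}e(A_i)-1\ge r-1$. Hence $n<2r\le2qd+2\le2u$. By~\eqref{eq:U}, every $i\in W$ satisfies $y_i(U)\ge u/(4\sqrt s)$. Therefore
\[
|W|\cdot\frac{u^2}{16s}\le\sum_{i\in\agents}y_i(U)^2\le4u\,(2u+u\ln m)\le8u^2\ln m .
\]
By~\eqref{eq:param}, $|W|\le128\,s\ln m\le n/2^{11}\le r/64$.
\end{proof}

\subsection{Ruling Out Ex-ante $\EF$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove parts 1 and 3. By Lemma~\ref{lem:class}, the instances belong to the stated classes. Let $\alloc$ be $\EF k$ (for chores) or $\EF^{+k}$ (for goods). We show that its gap is positive.

The terms of~\eqref{eq:burden} that depend only on $|S|$ are the same for all agents, so they cancel in the gap. The terms $y_i(S)/2$ contribute at least $-\sum_j|A_j|=-m$. Hence
\[
\gap(\alloc)\ge-m+H\sum_{j\in R}\Bigl(\frac1n\sum_{i\in\agents}\delta_i(A_j)-\delta_j(A_j)\Bigr).
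\]
By Lemma~\ref{lem:compare}, every critical bundle has size between $s-k\ge s/2$ and $s+k\le2s$. By Lemma~\ref{lem:signs}(a), it is awkward for at least $n/32$ agents. Together with Lemma~\ref{lem:few} and $r\ge1$, we obtain
\[
\gap(\alloc)\ge-m+H\Bigl(\frac r{32}-\frac r{64}\Bigr)\ge m>0 .
\]
By Lemma~\ref{lem:gap}, no lottery over such allocations is ex-ante $\EF$.

For part 2, let $M=m\cdot\max_ic_i(\items)$. Define $c_i'(\emptyset)=0$ and $c'_i(S)=M+c_i(S)$ for $S\ne\emptyset$. To see that $c_i'$ is XOS, consider for each non-empty $S$ the additive function $f_S(T)=c_i'(S)\cdot|S\cap T|/|S|$. It agrees with $c_i'$ on $S$. If $T\supseteq S$, then $f_S(T)\le c'_i(T)$ by monotonicity. For every other non-empty $T$,
\[
f_S(T)\le(1-1/m)(M+M/m)\le M\le c_i'(T).
\]
Thus $c'_i=\max_Sf_S$.

An allocation that is $\EF k$ for the costs $c_i'$ is also $\EF k$ for the costs $c_i$. It has no empty bundle, because some agent holds more than $s\ge k$ chores. So the constant $M$ cancels in its gap, which is again positive.
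\end{proof}

\paragraph{Remark: Each Guarantee Alone Is Easy.}
Run round robin on the instances of parts 1 and 3, where agent $i$ always picks an available item that minimizes $\ell_i$. All bundle sizes are $s$, except for one of size $s+\sigma$. For chores, an agent who drops her last pick has a non-critical bundle, and its additive burden is at most that of any other bundle. For goods, the same holds in comparison with $A_j$ if she adds the first pick of $j$. Since penalties are non-negative, the allocation is $\EF1$, respectively $\WEF(0,1)$. The increase from one item to $\Omega(\sqrt{n/\log n})$ items is thus caused entirely by the ex-ante requirement.

\section{A Nearly Matching Upper Bound}\label{sec:upper}

We now show that Theorem~\ref{thm:main} is close to optimal.

\begin{theorem}\label{thm:upper}
Let $\nu=\min\{m/n,\,2n+1\}$ if $n$ is a prime power, and $\nu=m/n$ otherwise. There is $k=O(\sqrt{\nu\log n}+\log n)$ such that every instance with monotone chores or monotone goods has a lottery that is ex-ante $\EF$ and ex-post $\EF k$. For goods, the lottery is also ex-post $\EF^{+k}$.
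\end{theorem}

We find one partition whose bundles can be assigned in any order. As in~\cite{HMMS,DF}, we first divide the items fractionally and then round. We include the argument because we need it for $n$ parts and for functions with unbounded marginals.

A \emph{fractional partition} consists of vectors $x_1,\dots,x_n\in[0,1]^{\items}$ that sum to the all-ones vector. For $x\in[0,1]^\items$, let $\var(x)=\sum_gx_g(1-x_g)$.

\begin{lemma}\label{lem:split}
For every continuous map $F:[0,1]^\items\to\RR^{2n}$, there is a fractional partition with $F(x_1)=\dots=F(x_n)$ and $\var(x_j)\le\nu$ for all $j$.
\end{lemma}
\begin{proof}
Dividing every item equally gives $\var(x_j)\le m/n$. It remains to obtain the bound $2n+1$ for a prime power $n=p^a$. Let $\Gamma=(\mathbb Z_p)^a$. We use the following case of Volovikov's theorem~\cite{Vol}: if $Y$ is an $N$-dimensional real representation of $\Gamma$ in which only the zero vector is fixed by all of $\Gamma$, then every continuous $\Gamma$-equivariant map from the $(N+1)$-fold join $\Gamma^{*(N+1)}$ to $Y$ has a zero.

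Let $N=(2n+1)(n-1)$, and identify the items with the unit intervals of $[0,m]$. A point of the join cuts $[0,m]$ into $N+1$ consecutive pieces and labels each piece of positive length with an element of $\Gamma$. This defines a fractional partition $(x_\gamma)_{\gamma\in\Gamma}$, continuously and equivariantly. Consider the $n$ vectors $(F(x_\gamma),\var(x_\gamma))\in\RR^{2n+1}$ and subtract their mean. We obtain an equivariant map to the space of $n$-tuples of vectors in $\RR^{2n+1}$ with sum zero. This space has dimension $N$ and no non-zero fixed vector.

At a zero of the map, both $F$ and $\var$ agree on all parts. At most $N$ items are cut, and each contributes at most $1$ to $\sum_\gamma\var(x_\gamma)$. The other items contribute nothing. Hence $\var(x_\gamma)\le N/n\le2n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda=\ln(5n^2)$, $\lambda=\lceil\sqrt{2\nu\Lambda}+2\Lambda\rceil$ and $k=2\lambda$. Consider the $2n$ set functions $\pm c_i$, respectively $\pm v_i$.

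\smallskip
\noindent\textit{Scores.} Let $f$ be one of these functions, with distinct values $z_1<\dots<z_L$. Define
\[
\rho_t(S)=\min\{|S\triangle T| : f(T)\le z_t\}.
\]
Let $D_t(x)$ be the expectation of $\rho_t(S)$ when $S$ contains each item $g$ independently with probability $x_g$. Then $D_t(x)$ is continuous in $x$ and non-increasing in $t$, and $D_L=0$. Define the continuous score
\[
\Phi_f(x)=\sum_{t=1}^L\min\bigl\{1,\max\{0,D_t(x)-\lambda\}\bigr\}.
\]
Apply Lemma~\ref{lem:split} to the $2n$ scores. For each $f$, the integer $\theta=\lceil\Phi_f(x_j)\rceil\le L-1$ is then independent of $j$. For every $j$,
\begin{equation}\label{eq:theta}
D_{\theta+1}(x_j)<\lambda+1,\qquad\text{and}\qquad D_\theta(x_j)>\lambda\ \text{ if }\theta\ge1 .
\end{equation}
Indeed, if the first inequality failed, the score would be at least $\theta+1$. If the second failed, it would be at most $\theta-1$.

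\smallskip
\noindent\textit{Rounding.} Independently put each item $g$ into one of the bundles $B_1,\dots,B_n$, choosing $B_j$ with probability $x_{jg}$. The function $\rho_t$ changes by at most one when an item is added or removed. Reveal $B_j$ item by item. The Doob martingale of $\rho_t(B_j)$ has increments bounded by $1$ in absolute value. The increment for item $g$ has conditional variance at most $x_{jg}(1-x_{jg})$. By Freedman's inequality~\cite{Fre}, a deviation of at least $\lambda$ from $D_t(x_j)$ in a given direction has probability at most
\[
\exp\Bigl(-\frac{\lambda^2}{2(\nu+\lambda)}\Bigr)\le e^{-\Lambda}=\frac1{5n^2}.
\]
There are at most $4n^2$ inequalities in~\eqref{eq:theta}, over all $f$ and $j$. So some partition satisfies, for all $f$ and $j$, both $\rho_{\theta+1}(B_j)\le2\lambda$ and, if $\theta\ge1$, $\rho_\theta(B_j)>0$. The latter implies $f(B_j)\ge z_{\theta+1}$, which is also true when $\theta=0$. Hence for all $f$ and $j$ there is a set $T$ with
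\[
|T\triangle B_j|\le k\qquad\text{and}\qquad f(T)\le\min_{j'}f(B_{j'}).
\]

\smallskip
\noindent\textit{The lottery.} For $f=c_i$ or $f=v_i$, monotonicity lets us replace $T$ by $T\cap B_j$. So every assignment of the bundles to the agents is $\EF k$. For $f=-v_i$, we can replace $T$ by $T\cup B_j$, so for goods every assignment is also $\EF^{+k}$. Assign the bundles by a uniformly random permutation. Then the bundles of all agents have the same distribution, and the lottery is ex-ante $\EF$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} together give the following.

\begin{corollary}
Let $k^*(n)$ be the smallest $k$ such that every instance with $n$ agents and monotone chores has an ex-ante $\EF$ and ex-post $\EF k$ lottery. As $n$ ranges over the prime powers,
\[
\Omega\bigl(\sqrt{n/\log n}\bigr)\le k^*(n)\le O\bigl(\sqrt{n\log n}\bigr).
\]
The same bounds hold for supermodular costs, for XOS costs, and for submodular goods with $\EF^{+k}$ in place of $\EF k$.
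\end{corollary}

For the instance sizes in Theorem~\ref{thm:main}, no assumption on the prime factors of $n$ is needed. There, the worst-case number of items lies between $\sqrt s/8$ and $O(\sqrt{s\log n}+\log n)$.

\section{Conclusions and Future Work}

For non-additive chores, ex-ante and ex-post envy-freeness are in conflict even among equally entitled agents. Insisting on ex-ante $\EF$ can raise the unavoidable ex-post envy from one chore to about $\sqrt n$ chores. For prime powers $n$, this is the worst case up to logarithmic factors. The same bounds hold for submodular goods when envy is removed by adding goods.

The main open problem is whether ex-ante $\EF$ and ex-post $\EF1$ are compatible for monotone goods. Our construction does not apply there. It needs the two conditions to evaluate an agent's own bundle at two different sets, and $\EF1$ for goods leaves this bundle unchanged. For submodular chores we have excluded only $\EF1$, so $\EF2$ might be attainable. Finally, we do not know whether the upper bound $O(\sqrt{n\log n})$ holds for arbitrarily many items when $n$ is not a prime power.

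\end{document}
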